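# Classification of Robustness Concepts with Finite-Scenario Optimality Conditions and Duality under Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**
Suppose that each constraint of a multiobjective problem is concave in its own uncertain parameter, which ranges over a compact convex set. For worst-case robustness, one scenario then suffices in the usual optimality conditions and dual problems. We determine which other robustness concepts share this property, where a concept is any nontrivial closed and downward closed set of acceptable outcomes. Over locally Lipschitz problems in $n$ variables whose partial subdifferentials have closed graphs, the number of scenarios needed in the Fritz John condition is exactly $\min\{n,r\}$. Here $r$ is the least number such that every acceptable Lipschitz outcome has an acceptable majorant with $r$ affine pieces per constraint. Mond–Weir-type or Wolfe-type strong duality with $N$ scenarios holds for all convex problems with a Slater point if and only if the concept is convex and $r\le N$. Finally, let two or more objectives depend concavely on a common parameter. Among closed, monotone, translation-invariant preorders extending the cone order, only those which consult one fixed scenario admit single-scenario optimality conditions.

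**Keywords** Robust nonsmooth multiobjective optimization · Robustness concepts · Light robustness · Robust optimality conditions · Robust duality

**Mathematics Subject Classification** 90C17 · 90C29 · 90C46 · 49J52

## 1 Introduction

A robust constraint involves infinitely many scenarios, and its optimality conditions generally use a number of them that grows with the number of variables. Under concave, constraint-wise uncertainty, one scenario is enough. This fact underlies the principle "primal worst equals dual best" of Beck and Ben-Tal [1] and the duality theory of Jeyakumar and Li [2]. Lee and Son [3] treated nonsmooth data, and Kuroiwa and Lee [4] and Chuong [5] studied multiobjective problems.

Chen, Köbis and Yao [6] formulated single-scenario optimality conditions and dual problems for nonsmooth problems ordered by a cone. They closed with two questions. Can deviation, light, reliable and $\epsilon$-constraint robustness be handled in the same manner? What happens when the objective is uncertain?

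Many concepts are candidates for such a theory. Klamroth et al. [7,8] unified them by scalarizing functionals, a description close to the acceptance sets of risk theory [9]. Light robustness [10] lets the decision maker allocate slacks, and Ben-Tal et al. [11] allowed the tolerance to depend on the scenario. Mohajerin Esfahani and Kuhn [12] and Zhen et al. [13] reduced classes of distributionally robust problems to finitely many scenarios. Recently, Mashkoorzadeh and Movahedian [14] derived worst-case optimality conditions without concavity. Orders for uncertain vector objectives are studied in [15,16]. The optimality and duality results in this literature start from a given concept. We know of no converse that recovers the concept from the form of its optimality conditions.

This paper proves such converses. Uncertainty is concave throughout, and concepts are closed and monotone.

1. Under Assumption A below, the Fritz John condition for a concept $\mathcal A$ needs exactly $\min\{n,r(\mathcal A)\}$ scenarios over all problems in $n$ variables, where $r(\mathcal A)$ counts affine pieces (Theorem 3.2). In particular, the concepts for which one scenario always suffices are, up to closure, the versions of light robustness with affine slacks. The concept need not be convex.
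2. Strong duality with $r$ scenarios holds for all convex problems with a Slater point exactly when $\mathcal A$ is convex and $r(\mathcal A)\le r$ (Theorem 4.2). For one constraint and one scenario, only the worst case with a convex tolerance remains.
3. Let at least two objectives share an uncertain parameter. A translation-invariant preorder extending the cone order admits single-scenario conditions only if it ignores all scenarios but one (Theorem 5.2).

The sufficiency proofs adapt known worst-case arguments, and the main content lies in the converses. The first of these rests on the Clarke–Ledyaev mean value inequality. The third result is akin to impossibility theorems for aggregating preferences under uncertainty [17,18], and its elementary rank-one step is familiar from that subject.

Section 2 fixes the setting. Section 3 contains the classification and applies it to the concepts named in [6]. Section 4 deals with duality and Sect. 5 with uncertain objectives. Section 6 concludes.

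## 2 Preliminaries

Let $Q\subset\mathbb R^k$ be a closed, convex and pointed cone with dual cone $Q^*$, and fix $e\in\operatorname{int}Q$. The set $\Lambda:=\{\lambda\in Q^*:\lambda^\top e=1\}$ is compact and convex. Let $V_i\subset\mathbb R^{n_i}$, $i=1,\dots,m$, be nonempty, compact and convex. The elements of $V:=\prod_iV_i$ are the *scenarios*. We write $\mathbf 1:=(1,\dots,1)^\top$ and
$$\psi(w):=\kappa-\|w\|^2,$$
where $\kappa$ is so large that $\psi\ge1$ on $\Lambda$ and on all uncertainty sets considered.

An *outcome* is a tuple $y=(y_1,\dots,y_m)$ of continuous concave functions $y_i:V_i\to\mathbb R$. The set $\mathcal K$ of outcomes carries the uniform norm and the pointwise order. Real numbers and multiples of $\psi$ are added to every component.

**Definition 2.1** A *robustness concept* is a nonempty closed set $\mathcal A\subsetneq\mathcal K$ such that $y\in\mathcal K$ and $y\le y'\in\mathcal A$ imply $y\in\mathcal A$.

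Given $f:\mathbb R^n\to\mathbb R^k$ and $g_i:\mathbb R^n\times V_i\to\mathbb R$, the robust counterpart under $\mathcal A$ is
$$\min\ f(x)\qquad\text{s.t.}\quad g(x,\cdot)\in\mathcal A. \tag{RP}$$
A feasible point $\bar x$ is *weakly efficient* iff no feasible $x$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$.

**Definition 2.2** A function is *$r$-piece* iff it is the minimum of $r$ affine functions, not necessarily distinct. An outcome is $r$-piece iff each of its components is. The *piece number* $r(\mathcal A)$ is the least $r\ge1$ such that
$$\mathcal A=\operatorname{cl}\{y\in\mathcal K:\ y\le a\text{ for some }a\in D\} \tag{1}$$
for a set $D$ of $r$-piece outcomes. If there is no such $r$, then $r(\mathcal A):=\infty$.

**Example 2.1** Strict robustness, the concept of [6], is given by $D=\{0\}$. Reliable robustness is given by $D=\{\delta\}$ with $\delta\in\mathbb R^m_+$. Light robustness with weights $w_i>0$ and slack budget $B\ge0$ is given by $D=\{\delta\in\mathbb R^m_+:w^\top\delta\le B\}$. All three have piece number one. In general, $r(\mathcal A)=1$ means that the decision maker selects, from a prescribed set, slacks that are affine in the scenario.

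For any tuple $y$ of continuous functions, put $\max y:=\max_i\max_{V_i}y_i$. In the manner of [19], define
$$\rho(y):=\inf_{b\in\mathcal A}\max(y-b).$$
Definition 2.1 shows that $\rho$ is finite and that
$$\rho(y+z)\le\rho(y)+\max z,\qquad\rho(y+t)=\rho(y)+t,\qquad\mathcal A=\{y\in\mathcal K:\rho(y)\le0\}. \tag{2}$$
Thus $\rho$ is monotone and 1-Lipschitz. A *Slater point* of (RP) is a point $x_0$ with $\rho(g(x_0,\cdot))<0$.

The symbol $\partial$ denotes the Clarke subdifferential [20]. We write $\partial f(x)^\top\lambda:=\sum_l\lambda_l\partial f_l(x)$ and $\partial_xg(x,v)^\top\mu:=\sum_i\mu_i\partial_xg_i(x,v_i)$. All problems (RP) are required to satisfy **Assumption A**:

- (A1) $f$ is locally Lipschitz. Each $g_i$ is continuous, and locally Lipschitz in $x$ uniformly in $v_i$.
- (A2) Each $g_i(x,\cdot)$ is concave on $V_i$.
- (A3) Each map $(x,v_i)\mapsto\partial_xg_i(x,v_i)$ has a closed graph.

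Given (A1), condition (A3) holds if $g_i$ is convex in $x$ or if $\nabla_xg_i$ is continuous.

**Definition 2.3** A point $\bar x$ satisfies the *Fritz John condition with $N$ scenarios* iff there are $v^1,\dots,v^N\in V$ and multipliers $\lambda\in Q^*$, $\mu^1,\dots,\mu^N\in\mathbb R^m_+$, not all zero, such that
$$0\in\partial f(\bar x)^\top\lambda+\sum_{j=1}^N\partial_xg(\bar x,v^j)^\top\mu^j. \tag{3}$$
The *scenario number* $s(\mathcal A,n)$ is the least $N\ge1$ for which this holds at all weakly efficient points of all problems (RP) in $n$ variables.

We do not require complementary slackness here, which makes our lower bounds stronger.

**Lemma 2.1**

(i) *For $y\in\mathcal K$ and $\varepsilon>0$, there is an outcome $a$ with finitely many pieces such that $y-\varepsilon\le a\le y$.*

(ii) *Let $b:V_i\to\mathbb R$ be concave and $L$-Lipschitz. At each point, $b$ is touched by an affine majorant of slope at most $L$. Moreover, $b$ is a uniform limit on $V_i$ of $C^\infty$ functions with negative definite Hessians.*

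*Proof* Each $y_i$ is the infimum of its affine majorants, so compactness gives (i). For (ii), the function $v\mapsto\max_{w\in V_i}(b(w)-L\|v-w\|)$ is a concave $L$-Lipschitz extension of $b$. Its supergradients give the majorants. Mollifying it and subtracting a small multiple of $\|v\|^2$ gives the approximations. □

**Lemma 2.2** *Let $W$ be a compact subset of a Euclidean space. Let $\ell:\mathbb R^n\times W\to\mathbb R$ be continuous, and locally Lipschitz in $x$ uniformly in $w$. Suppose that $\partial_x\ell\subset\Gamma$, where $\Gamma$ has convex values and a closed graph. If $w_0$ is the only maximizer of $\ell(x_0,\cdot)$, then $\varphi:=\max_{w\in W}\ell(\cdot,w)$ satisfies $\partial\varphi(x_0)\subset\Gamma(x_0,w_0)$.*

*Proof* Let $\varphi$ be differentiable at $x$, and let $w$ maximize $\ell(x,\cdot)$. Then $\nabla\varphi(x)$ is a Fréchet supergradient of $\ell(\cdot,w)$ at $x$, so it lies in $\Gamma(x,w)$. If $x\to x_0$, then $w\to w_0$. The claim follows because $\partial\varphi(x_0)$ is the convex hull of the limits of such gradients. □

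Let $\phi$ be a function on a Euclidean space $E$. A linear form $\zeta$ is a *proximal subgradient* of $\phi$ at $\bar z$ iff
$$\phi(\bar z+z)\ge\phi(\bar z)+\zeta(z)-C\|z\|^2$$
for some $C$ and all small $z$. If $\phi$ is globally Lipschitz, a larger $C$ makes this valid for all $z$. We need the following mean value inequality of Clarke and Ledyaev.

**Lemma 2.3** ([21, Chap. 3, Theorem 2.3]) *Let $\phi:E\to\mathbb R$ be Lipschitz, let $Y\subset E$ be nonempty, compact and convex, and let $\theta<\min_Y\phi-\phi(0)$. Arbitrarily close to $\operatorname{conv}(\{0\}\cup Y)$, there is a point at which $\phi$ has a proximal subgradient $\zeta$ with $\zeta(z)>\theta$ for all $z\in Y$.*

## 3 Robust Optimality Conditions of (RP)

In this section, we bound the scenario number from above, and then construct problems that attain the bound for every concept.

**Theorem 3.1** (Fritz John-type necessary conditions) *Every weakly efficient point $\bar x$ of (RP) satisfies (3) with $N=\min\{n,r(\mathcal A)\}$. If $g(\bar x,\cdot)$ has an $r$-piece majorant $a\in\mathcal A$, then (3) holds with $N=\min\{n,r\}$ and with*
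$$\mu^j_i\big(g_i(\bar x,v^j_i)-a_i(v^j_i)\big)=0\quad\text{for all }i,j. \tag{4}$$

*Proof* Let $\varepsilon>0$. By Lemma 2.1, there is an $R$-piece outcome $a\in\mathcal A$ with $g(\bar x,\cdot)-\varepsilon\le a$, for some $R$. If $r(\mathcal A)<\infty$, then (1) allows us to take $R=r(\mathcal A)$. Write $a_i=\min_{j\le R}a_{ij}$ with $a_{ij}$ affine. Let $\Phi$ be the maximum of the functions
$$\begin{aligned}
\varphi_0(x)&:=\max_{\lambda\in\Lambda}\big[\lambda^\top(f(x)-f(\bar x))+\varepsilon\psi(\lambda)\big],\\
\varphi_{ij}(x)&:=\max_{w\in V_i}\big[g_i(x,w)-a_{ij}(w)+\varepsilon\psi(w)\big].
\end{aligned}$$
If $\Phi(x)<0$, then $g(x,\cdot)\le a$ and $f(x)-f(\bar x)\in-\operatorname{int}Q$, contrary to weak efficiency. Hence $\Phi\ge0$. Since $\Phi(\bar x)\le(1+\kappa)\varepsilon$, the function $\Phi+\|\cdot-\bar x\|^2$ has a minimizer $x_\varepsilon$, and $x_\varepsilon\to\bar x$ as $\varepsilon\to0$.

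By strict concavity, the maxima at $x_\varepsilon$ are attained at unique points $\lambda_\varepsilon$ and $v_i^j$. Apply Fermat's rule, the subdifferential rule for finite maxima and Lemma 2.2. They express $2(\bar x-x_\varepsilon)$ as a convex combination of vectors
$$\zeta_0\in\partial f(x_\varepsilon)^\top\lambda_\varepsilon,\qquad\zeta_{ij}\in\partial_xg_i(x_\varepsilon,v_i^j),$$
in which only active functions receive positive weights.

This combination uses the $R$ scenarios $v^j=(v_1^j,\dots,v_m^j)$. By Carathéodory's theorem with one prescribed point, it can also be rewritten using $\zeta_0$ and at most $n$ of the active $\zeta_{ij}$. Thus $N$ scenarios suffice for every $\varepsilon$. The weights, scenarios and subgradients are bounded, so a subsequential limit gives (3), by (A3). The multipliers are not all zero because the weights sum to one.

For the second assertion, use the given $a$ for all $\varepsilon$. An active index satisfies $g_i(x_\varepsilon,v_i^j)\ge a_i(v_i^j)-\kappa\varepsilon$, which yields (4) in the limit. □

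For strict robustness, take $a=0$. Then (3) and (4) are the single-scenario conditions of [6]. The next lemma is the main step toward the converse.

**Lemma 3.1** *Suppose that some Lipschitz outcome in $\mathcal A$ has no $r$-piece majorant in $\mathcal A$. Then there are $C^\infty$ functions $g_i(x,v_i)$, convex quadratic in $x\in\mathbb R^{r+1}$ and concave in $v_i\in V_i$, such that:*

(i) *$\rho(g(0,\cdot))=0$, and $\rho(g(x,\cdot))\ge\|x\|^2$ for all $x$;*

(ii) *for all $v\in V$ and $\mu\in\mathbb R^m$, the vector $\nabla_xg(0,v)^\top\mu+(\sum_i\mu_i)\mathbf 1$ has at most one nonzero coordinate.*

*Proof* **Step 1: a maximal acceptable component.** Starting from the given outcome, try to replace its components one at a time by $r$-piece majorants while remaining in $\mathcal A$. This must fail at some index, say the first. We obtain a Lipschitz outcome $(y_1,y')\in\mathcal A$ such that $(a,y')\notin\mathcal A$ for every $r$-piece function $a\ge y_1$.

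Let $L>0$ be a Lipschitz constant of $y_1$. Let $\mathcal M$ consist of the concave $L$-Lipschitz functions $b\ge y_1$ on $V_1$ with $(b,y')\in\mathcal A$. Each such $b$ satisfies $\min b<\max y_1$, since otherwise the constant $\max y_1$ would be an acceptable replacement. By the Arzelà–Ascoli theorem, $\mathcal M$ is compact.

Fix a probability measure $\nu$ with support $V_1$, and let $b$ maximize $\int b\,d\nu$ over $\mathcal M$. The function $b$ is not $r$-piece.

Let $\mathcal T$ be the compact set of affine majorants of $b$ that touch $b$ and have slope at most $L$. Let $\mathcal T_r$ be the compact set of minima of $r$ members of $\mathcal T$. Since $b\notin\mathcal T_r$, the integral $\int(c-b)\,d\nu$ has a positive lower bound for $c\in\mathcal T_r$. The same bound holds on the compact set $\operatorname{cl}\operatorname{conv}\mathcal T_r$.

The members $c$ of this set are concave $L$-Lipschitz majorants of $y_1$. By the choice of $b$, they satisfy $\rho(c,y')>0\ge\rho(b,y')$. Hence there is $\gamma>0$ such that
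$$\rho(c,y')\ge\rho(b,y')+4\gamma\quad\text{for all }c\in\operatorname{conv}\mathcal T_r. \tag{5}$$

**Step 2: a subgradient.** Put $\delta:=\gamma/(4L)$, and choose a finite $\delta$-net $W\subset V_1$. For $w\in W$, let $T_w\in\mathcal T$ touch $b$ at $w$. For $S\subset W$ with $1\le|S|\le r$, set $a_S:=\min_{w\in S}T_w$. Then
$$0\le a_S-b\le2L\operatorname{dist}(\cdot,S). \tag{6}$$

By Lemma 2.1, approximate $b$, $a_S$ and $y'$ within $\gamma/2$ by $\tilde b$, $\tilde a_S$ and $\tilde y'$, whose components are $C^\infty$ with negative definite Hessians. Choose also finitely many nonnegative $C^\infty$ bump functions whose supports have diameter less than $\delta/2$ and whose positivity sets cover $V_1$.

Let $E$ be the finite-dimensional space spanned by these bumps and the functions $\tilde a_S-\tilde b$, with any Euclidean norm. Define
$$\phi(z):=\rho(\tilde b+z,\tilde y'),\qquad Y:=\operatorname{conv}\{\tilde a_S-\tilde b\}_S.$$
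By (5), $\min_Y\phi-\phi(0)\ge3\gamma$. Lemma 2.3 gives a point $\bar z$ and a proximal subgradient $\zeta$ of $\phi$ at $\bar z$ with $\zeta>2\gamma$ on $Y$. We take $\bar z$ so close to $\operatorname{conv}(\{0\}\cup Y)$ that $\tilde b+\bar z$ has a negative definite Hessian on $V_1$.

**Step 3: the subgradient charges $r+1$ separated regions.** By (2), we have $\zeta(z)\le\max\{0,\max_{V_1}z\}$ for $z\in E$. In particular, $\zeta(z)$ depends only on the restriction of $z$ to $V_1$. The Hahn–Banach and Riesz theorems represent $\zeta$ by a nonnegative measure $\pi$ on $V_1$ of mass at most one. Therefore
$$\int(a_S-b)\,d\pi>\gamma\quad\text{for every }S. \tag{7}$$

Take a maximal subset of $\operatorname{supp}\pi$ whose points have mutual distances at least $\delta$. If it had at most $r$ points, some $S$ would satisfy $\operatorname{dist}(\cdot,S)\le2\delta$ on $\operatorname{supp}\pi$. Then (6) would bound the integral in (7) by $4L\delta=\gamma$, a contradiction.

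So this subset contains $r+1$ points. For each of them, select a bump that is positive there. The selected bumps $\beta_1,\dots,\beta_{r+1}$ have disjoint supports and satisfy $\zeta(\beta_j)>0$. Rescale them so that $\zeta(\beta_j)=1$.

**Step 4: the constraints.** Put $\bar y:=(\tilde b+\bar z,\tilde y')-\phi(\bar z)$, so that $\rho(\bar y)=0$. For $K>0$, define
$$\begin{aligned}
g_1(x,v_1)&:=\bar y_1(v_1)-\mathbf 1^\top x+K\|x\|^2\psi(v_1)+\sum_{j=1}^{r+1}x_j\beta_j(v_1),\\
g_i(x,v_i)&:=\bar y_i(v_i)-\mathbf 1^\top x+K\|x\|^2\psi(v_i),\qquad i\ge2.
\end{aligned}$$
These functions are convex quadratic in $x$, and $g_i(x,\cdot)$ is concave for $i\ge2$. There are constants $\tau,C'>0$, independent of $K$, such that on $V_1$
$$\nabla^2_{v_1}g_1\preceq(-\tau+C'\|x\|-2K\|x\|^2)I.$$
Hence $g_1(x,\cdot)$ is concave for all $x$ when $K$ is large.

By (2), the bound $\psi\ge1$ and the proximal inequality,
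$$\rho(g(x,\cdot))\ge\phi\Big(\bar z+\sum_jx_j\beta_j\Big)-\phi(\bar z)-\mathbf 1^\top x+K\|x\|^2\ge(K-C)\|x\|^2,$$
where $C$ does not depend on $K$. This proves (i) for large $K$. The vector in (ii) equals $\mu_1(\beta_j(v_1))_j$, and the bumps have disjoint supports. □

**Theorem 3.2** (Classification) *For a robustness concept $\mathcal A$ and an integer $r\ge1$, the following are equivalent:*

(a) *$r(\mathcal A)\le r$.*

(b) *Every weakly efficient point of every problem (RP) satisfies the Fritz John condition with $r$ scenarios.*

(c) *Assertion (b) holds for problems in $r+1$ variables in which $f$ is linear and $g$ is smooth and convex quadratic in $x$.*

(d) *Every Lipschitz outcome in $\mathcal A$ has an $r$-piece majorant in $\mathcal A$.*

*Moreover, for every $n\ge1$,*
$$s(\mathcal A,n)=\min\{n,r(\mathcal A)\}.$$

*Proof* Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Lipschitz outcomes are dense in $\mathcal A$ by Lemma 2.1(i), so (d)⇒(a).

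Suppose that (d) fails. Take $g$ from Lemma 3.1 and $f(x):=-(\mathbf 1^\top x)e$. The origin is the only feasible point, so it is weakly efficient. Condition (3) with $N=r$ reads
$$\sum_{j=1}^r\Big[\nabla_xg(0,v^j)^\top\mu^j+\Big(\sum_i\mu_i^j\Big)\mathbf 1\Big]=\Big(\lambda^\top e+\sum_{i,j}\mu_i^j\Big)\mathbf 1.$$
The left side has at most $r$ nonzero coordinates, whereas the right side has $r+1$. Thus (c) fails.

Finally, let $1\le N<\min\{n,r(\mathcal A)\}$. Then (c) fails for $r=N$, in a problem with $N+1\le n$ variables. Adding unused variables shows that $s(\mathcal A,n)>N$. Theorem 3.1 gives the matching upper bound. □

**Remark 3.1** A constraint qualification does not remove the obstruction. With $g$ from Lemma 3.1, consider
$$\min\ te\qquad\text{s.t.}\quad g(x,\cdot)-t\in\mathcal A. \tag{8}$$
This problem has Slater points, and $(x,t)=(0,0)$ solves it. The $t$-coordinate of (3) gives $\lambda^\top e=\sum_{i,j}\mu_i^j$, so this sum is positive. The count of nonzero $x$-coordinates then excludes $r$ scenarios, as above.

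Criterion (d) makes scenario numbers easy to compute. Note that an $r$-piece majorant touches a strictly concave function at no more than $r$ points.

**Example 3.1** Let $m=1$.

(i) *$\epsilon$-constraint robustness.* Require $y(w_l)\le\epsilon_l$ at $q$ distinct scenarios $w_l$. Touching majorants at these points give $r(\mathcal A)\le q$. Equality holds if $\epsilon_l=c(w_l)$ for a strictly concave Lipschitz function $c$, since every acceptable majorant of $c$ touches it at all $w_l$.

(ii) *The Hurwicz criterion.* Let $V=[-1,1]$ and $0<\alpha<1$, and require $\alpha\max y+(1-\alpha)\min y\le0$. If $T$ touches a Lipschitz outcome $y$ at a minimizer, then $\min\{T,\max y\}$ has the same extreme values as $y$. The acceptable outcome $1-\alpha-|v|$ has no acceptable affine majorant. Hence $r(\mathcal A)=2$.

(iii) *Expectation and conditional value-at-risk.* For an atomless reference distribution, these functionals increase strictly when an outcome is raised outside a finite set. A strictly concave outcome of value zero therefore has no acceptable majorant with finitely many pieces. Hence $r(\mathcal A)=\infty$.

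(iv) *Chance constraints.* Let $\nu$ be uniform on a convex body $V$ of dimension at least two, and require $\nu\{y>0\}\le\theta$, where $0<\theta<1$. Choose $t$ so that $y=t-\|v\|^2$ attains equality. A majorant with finitely many pieces is positive on the intersection of $V$ with an open polyhedron. This set contains $\{y>0\}$, whose spherical boundary meets $\operatorname{int}V$, so it has larger measure. Hence $r(\mathcal A)=\infty$.

Deviation robustness uses a benchmark that depends on the problem, so Definition 2.1 does not cover it. A direct version of our construction shows that no fixed number of scenarios suffices for it.

**Example 3.2** Let $V=[0,1]$ and $n\ge2$. Choose smooth nonnegative functions $\beta_1,\dots,\beta_n$ with disjoint supports, and points $w_j\in V$ with $\beta_j(w_j)=n$. Put $h:=(\beta-\mathbf 1)/\|\beta-\mathbf 1\|$ and
$$G(x,v):=K^2\psi(v)(1+\|x\|^2)-2K\sqrt{\psi(v)}\,h(v)^\top x.$$
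This function is convex in $x$, and it is concave in $v$ for large $K$. Its deviation from the scenario optimum is
$$G(x,v)-\min_zG(z,v)=\|K\sqrt{\psi(v)}\,x-h(v)\|^2.$$
Since $\|h\|=1$ and $\sum_jh(w_j)=0$, the point $x=0$ minimizes the largest deviation. Each $\nabla_xG(0,v)$ is a positive multiple of $\mathbf 1-\beta(v)$. A nontrivial nonnegative combination of these gradients can vanish only if it uses at least $n$ scenarios.

## 4 Mond–Weir-Type and Wolfe-Type Robust Dualities of (RP)

We call (RP) *convex* iff $\lambda^\top f$ is convex for all $\lambda\in Q^*$ and each $g_i$ is convex in $x$. This term places no condition on $\mathcal A$. Separate convexlikeness of the objective and the constraint, as assumed in [6], would not suffice here. Indeed, the problem $\min\{-x:x^3\le0\}$ has that property and a Slater point, but it has no Kuhn–Tucker multiplier.

For a tuple $\pi$ of nonnegative measures $\pi_i$ on $V_i$, let $|\pi|$ be its total mass, and put
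$$\langle\pi,y\rangle:=\sum_i\int y_i\,d\pi_i,\qquad\sigma(\pi):=\sup_{y\in\mathcal A}\langle\pi,y\rangle.$$
Let $\Pi_r$ consist of the tuples in which each $\pi_i$ is supported on at most $r$ points. Such a tuple is described by $r$ scenarios and their multipliers, as in (3). For $\lambda\in\Lambda$ and $\sigma(\pi)<\infty$, define
$$\mathcal L(x):=\lambda^\top f(x)+\langle\pi,g(x,\cdot)\rangle-\sigma(\pi).$$

The Wolfe-type dual with $r$ scenarios is
$$\max\ f(z)+\big(\langle\pi,g(z,\cdot)\rangle-\sigma(\pi)\big)e\quad\text{s.t.}\quad0\in\partial\mathcal L(z),\ \lambda\in\Lambda,\ \pi\in\Pi_r,\ \sigma(\pi)<\infty.$$
The Mond–Weir-type dual has the additional constraint $\langle\pi,g(z,\cdot)\rangle=\sigma(\pi)$, so its objective is $f(z)$. For strict robustness $\sigma=0$, and $r=1$ gives duals of the form used in [6].

**Theorem 4.1** (Weak duality) *Let (RP) be convex. If $x$ is feasible and $d$ is the objective value of a feasible point of either dual, then $f(x)-d\notin-\operatorname{int}Q$.*

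*Proof* The point $z$ minimizes $\mathcal L$, so $\lambda^\top f(x)\ge\mathcal L(x)\ge\mathcal L(z)=\lambda^\top d$. □

We say that *strong duality* holds iff, for every weakly efficient $\bar x$, some dual feasible point has objective value $f(\bar x)$. An outcome $y$ is *strongly concave* iff $y-\varepsilon\psi\in\mathcal K$ for some $\varepsilon>0$.

**Lemma 4.1** *Let $r(\mathcal A)\le r$, and let $y\in\mathcal A$ be strongly concave. If $\pi\ge0$ and $\langle\pi,y\rangle=\sigma(\pi)$, then $\pi\in\Pi_r$.*

*Proof* Suppose that $\operatorname{supp}\pi_i$ contains $r+1$ points. They have neighborhoods at mutual distances at least $\delta>0$, each of mass at least $\theta>0$.

Given $\eta>0$, choose an $r$-piece outcome $a\in\mathcal A$ with $a+\eta\ge y$. Then $\langle\pi,a+\eta-y\rangle\le\eta|\pi|$. Each neighborhood therefore contains a point at which $a_i+\eta-y_i\le\eta|\pi|/\theta$. At two of these points, the same affine piece $a_{ij}$ is active. At their midpoint, strong concavity gives
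$$0\le a_{ij}+\eta-y_i\le\eta|\pi|/\theta-\varepsilon\delta^2/4,$$
which is false for small $\eta$. □

**Theorem 4.2** (Strong duality) *For a robustness concept $\mathcal A$ and an integer $r\ge1$, the following are equivalent:*

(a) *$\mathcal A$ is convex and $r(\mathcal A)\le r$.*

(b) *Mond–Weir-type strong duality with $r$ scenarios holds for all convex problems (RP) with a Slater point.*

(c) *Wolfe-type strong duality with $r$ scenarios holds for all such problems.*

*Proof* (a)⇒(b). The minimax theorem, applied to the definition of $\rho$, gives
$$\rho(y)=\max\{\langle\pi,y\rangle-\sigma(\pi):\ \pi\ge0,\ |\pi|=1\}. \tag{9}$$
Let $\bar x$ be weakly efficient. The feasible set is convex, so $\bar x$ minimizes $\lambda^\top f$ on it for some $\lambda\in\Lambda$. For $\varepsilon\ge0$, put
$$H_\varepsilon(x,\alpha,\pi):=\alpha\lambda^\top(f(x)-f(\bar x))+\langle\pi,g(x,\cdot)+\varepsilon\psi\rangle-\sigma(\pi)+\|x-\bar x\|^2.$$
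Here $(\alpha,\pi)$ ranges over the weak* compact convex set given by $\alpha\ge0$, $\pi\ge0$ and $\alpha+|\pi|=1$.

By (9), the maximum of $H_\varepsilon$ over this set is continuous in $x$ and at least $\|x-\bar x\|^2$. The function $H_\varepsilon$ is convex in $x$, and concave and upper semicontinuous in $(\alpha,\pi)$. It therefore has a saddle point $(x_\varepsilon,\alpha_\varepsilon,\pi_\varepsilon)$, and $H_\varepsilon(\cdot,\alpha_\varepsilon,\pi_\varepsilon)\ge0$.

Let $\varepsilon>0$ and $y:=g(x_\varepsilon,\cdot)+\varepsilon\psi$. Optimality of $\pi_\varepsilon$ among tuples of the same mass gives $\langle\pi_\varepsilon,y-\rho(y)\rangle=\sigma(\pi_\varepsilon)$. By Lemma 4.1, $\pi_\varepsilon\in\Pi_r$.

The set $\Pi_r$ is weak* closed and $\sigma$ is lower semicontinuous. Letting $\varepsilon\to0$ along a subsequence, we obtain $(\alpha,\pi)$ with $\pi\in\Pi_r$ and $H_0(\cdot,\alpha,\pi)\ge0$. Evaluation at $\bar x$ gives $\langle\pi,g(\bar x,\cdot)\rangle=\sigma(\pi)$. Thus $\bar x$ minimizes $H_0(\cdot,\alpha,\pi)$, with value zero. By convexity, this remains true without the term $\|x-\bar x\|^2$.

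If $\alpha=0$, then (9) contradicts the existence of a Slater point. Hence $(\bar x,\lambda,\pi/\alpha)$ is feasible for the Mond–Weir-type dual.

(b)⇒(c). A feasible point of the Mond–Weir-type dual is feasible for the Wolfe-type dual, with the same value.

(c)⇒(a). A dual feasible point of value $f(\bar x)$ gives
$$\mathcal L(x)\ge\lambda^\top f(\bar x)\ge\mathcal L(\bar x)\quad\text{for all }x. \tag{10}$$
For smooth data, this implies (3) with $r$ scenarios. Theorem 3.2 and Remark 3.1 therefore yield $r(\mathcal A)\le r$.

Now let $y\in\operatorname{conv}\mathcal A$. The problem $\min\{te:y-t\in\mathcal A\}$ has Slater points and the solution $t=\rho(y)$. By (10),
$$\rho(y)\le\mathcal L(0)=\langle\pi,y\rangle-\sigma(\pi)\le0.$$
Hence $y\in\mathcal A$. □

**Corollary 4.1** *Let $m=r=1$. The assertions of Theorem 4.2 hold if and only if*
$$\mathcal A=\{y\in\mathcal K:y\le c\}$$
*for a proper, lower semicontinuous, convex function $c:V\to\mathbb R\cup\{+\infty\}$. If such a concept is also a cone, it is strict robustness over a nonempty closed convex subset of $V$.*

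*Proof* Assume (a), and put $c(v):=\sup_{y\in\mathcal A}y(v)$. By (1), $c$ is a supremum of affine functions. For strongly concave $y$, formula (9) and Lemma 4.1 give $\rho(y)=\sup_v(y(v)-c(v))$. Hence $c$ is proper, and the identity extends to $\mathcal K$ by density. If $\mathcal A$ is a cone, then $c$ takes only the values $0$ and $+\infty$.

Conversely, let $y\le c$ and $\varepsilon>0$. Separating the hypograph of $y-\varepsilon$ from the epigraph of $c$ gives an affine function between them. Thus the convex set $\mathcal A$ has piece number one. □

The finite reductions in [12,13] use Jensen's inequality to replace a distribution by a discrete one. The next result shows that such a replacement is necessary for duality with a fixed number of scenarios.

**Corollary 4.2** *Let $m=1$, let $\mathcal P$ be a nonempty weak\* compact convex set of probability measures on $V$, and let $\mathcal A=\{y\in\mathcal K:\langle\pi,y\rangle\le0\text{ for all }\pi\in\mathcal P\}$. The assertions of Theorem 4.2 hold if and only if, for every $\pi^0\in\mathcal P$, there is $\pi'\in\mathcal P\cap\Pi_r$ with $\langle\pi',y\rangle\ge\langle\pi^0,y\rangle$ for all $y\in\mathcal K$.*

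*Proof* Assume the stated condition, and note that $\sigma=0$ on $\mathcal P$. Consider a weakly efficient point $\bar x$ of a convex problem with a Slater point. Lagrange duality and the minimax theorem give $\lambda\in\Lambda$, $\theta\ge0$ and $\pi^0\in\mathcal P$ such that
$$\lambda^\top f(x)+\theta\langle\pi^0,g(x,\cdot)\rangle\ge\lambda^\top f(\bar x)\quad\text{for all }x.$$
Replacing $\pi^0$ by $\pi'$ preserves this inequality, and equality holds at $\bar x$. This proves (b).

The converse uses a penalization in the spirit of [22]. Assume (a), and take a dense sequence $(y^l)$ of strongly concave outcomes. Let $\pi^N$ minimize
$$\sum_{l\le N}\exp\big(N\langle\pi^0-\pi,y^l\rangle\big)$$
over $\pi\in\mathcal P$. The minimum is at most $N$, so $\langle\pi^0-\pi^N,y^l\rangle\le(\log N)/N$ for $l\le N$. By first-order optimality, $\pi^N$ maximizes $\langle\cdot,y\rangle$ over $\mathcal P$ for a positive combination $y$ of $y^1,\dots,y^N$. Lemma 4.1, applied to $y-\langle\pi^N,y\rangle$, gives $\pi^N\in\Pi_r$. Any cluster point of $(\pi^N)$ serves as $\pi'$. □

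## 5 Robust Optimality Conditions for Uncertain Objectives

Uncertain objectives are often compared by an incomplete order [15]. We first let each objective have its own parameter, and regard $g_1,\dots,g_m$ as the objectives.

Let $\preceq$ be a reflexive and transitive relation on $\mathcal K$. Assume that it is *closed*, in the sense that each set $\{y:y\preceq y'\}$ is closed, and *monotone*, in the sense that $y\le y'$ implies $y\preceq y'$. A point $\bar x$ is *weakly $\preceq$-efficient* iff there are no $x$ and $\varepsilon>0$ with $g(x,\cdot)+\varepsilon\preceq g(\bar x,\cdot)$.

**Theorem 5.1** (Separate parameters) *For such a preorder and an integer $r\ge1$, the following are equivalent:*

(a) *For every $g$ satisfying Assumption A and every weakly $\preceq$-efficient $\bar x$, there are $v^j\in V$ and multipliers $\mu^j\in\mathbb R^m_+$, not all zero, with $0\in\sum_{j=1}^r\partial_xg(\bar x,v^j)^\top\mu^j$.*

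(b) *Every Lipschitz outcome $y$ has an $r$-piece majorant $a$ with $a\preceq y$.*

*Proof* Assume (b), and put $\mathcal A:=\{y:y\preceq g(\bar x,\cdot)\}$. This set does not contain $g(\bar x,\cdot)+1$, so it is a robustness concept. By transitivity, it satisfies Theorem 3.2(d). The point $(\bar x,0)$ solves (8), and Theorem 3.1 gives (a).

Suppose that (b) fails at $y$. Then $\mathcal A:=\{y':y'\preceq y\}$ is a robustness concept to which Lemma 3.1 applies. For the resulting $g$, we have $g(0,\cdot)\preceq y$. A relation $g(x,\cdot)+\varepsilon\preceq g(0,\cdot)$ would imply $\rho(g(x,\cdot))\le-\varepsilon$, contrary to Lemma 3.1(i). Hence the origin is weakly $\preceq$-efficient. By Lemma 3.1(ii), it violates (a). □

For instance, the objective-wise worst case satisfies (b) with $r=1$. The situation changes when the objectives share their parameter.

Let $U\subset\mathbb R^p$ be nonempty, compact and convex. Let $\mathcal K_Q$ consist of the continuous maps $y:U\to\mathbb R^k$ such that $\lambda^\top y$ is concave for all $\lambda\in\Lambda$. We use the norm $\|y\|:=\max_{\Lambda\times U}|\lambda^\top y(u)|$, identify vectors with constant maps, and write $b\le_Qb'$ for $b'-b\in Q$. Consider a preorder $\preceq$ on $\mathcal K_Q$ with the following properties:

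- (O1) It is closed, and $y\le_Qy'$ pointwise implies $y\preceq y'$.
- (O2) If $y\preceq y'$ and $b\in\mathbb R^k$, then $y+b\preceq y'+b$.
- (O3) On constant maps, it coincides with $\le_Q$.

Examples include the upper and lower set less orders [15], scenario-wise dominance and comparison of expected values. For $Q=\mathbb R^k_+$, the objective-wise worst case is another example.

An objective $F(x,u)$ is *admissible* iff it is smooth and, for every $\lambda\in\Lambda$, the function $\lambda^\top F$ is convex in $x\in\mathbb R^n$ and concave in $u\in U$. Here $n$ is arbitrary. Weak $\preceq$-efficiency is defined as before, with $\varepsilon e$ in place of $\varepsilon$. The single-scenario condition is
$$\nabla_xF(\bar x,u)^\top\lambda=0\quad\text{for some }(\lambda,u)\in\Lambda\times U. \tag{11}$$
It says that $\bar x$ is weakly efficient in at least one scenario.

**Theorem 5.2** (Common parameter) *Let $k\ge2$, and assume (O1)–(O3). Condition (11) holds at all weakly $\preceq$-efficient points of all admissible objectives if and only if there is $u_0\in U$ such that*
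$$y\preceq y'\iff y(u_0)\le_Qy'(u_0).$$

*Proof* For an order of this form, (11) is the usual optimality condition for $F(\cdot,u_0)$. We prove the converse. Passing to the affine hull, we may assume that $U$ has interior points.

Call $\phi:\mathcal K_Q\to\mathbb R$ a *scalarization* iff it is $\preceq$-monotone and $\phi(y+te)=\phi(y)+t$ for all $t$. Scalarizations are 1-Lipschitz and form a convex set. By (O1)–(O3),
$$\phi^{y'}(y):=\inf\{t:y-te\preceq y'\},\qquad\phi_\lambda(y):=\inf\{\lambda^\top b:\ b\in\mathbb R^k,\ y\preceq b\}$$
are finite scalarizations for $y'\in\mathcal K_Q$ and $\lambda\in\Lambda$. We have $y\preceq y'$ iff $\phi^{y'}(y)\le0$, so the scalarizations determine $\preceq$. Moreover,
$$\phi_\lambda(y+b)=\phi_\lambda(y)+\lambda^\top b. \tag{12}$$

Call $y$ *regular* iff it is smooth near $U$ and each $\lambda^\top y$, $\lambda\in\Lambda$, has a negative definite Hessian on $U$. Regular maps are dense in $\mathcal K_Q$. To see this, compose with a slight contraction toward an interior point of $U$, mollify, and add $\varepsilon\psi e$.

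**Step 1: derivatives are point evaluations.** Let $\phi$ be a scalarization, let $y$ be regular, and let $z_x:=\sum_lx_lz_l$ with finitely many smooth maps $z_l$. We claim that the derivative of $x\mapsto\phi(y+z_x)$ at zero, if it exists, has the form
$$x\mapsto\lambda^\top z_x(u),\qquad(\lambda,u)\in\Lambda\times U. \tag{13}$$

A derivative is a limit of proximal subgradients at nearby points [23, Corollary 8.47]. Nearby maps are regular, and the forms (13) constitute a compact set. It is therefore enough to treat a proximal subgradient $\zeta$ at zero. Set
$$F(x,u):=y(u)+z_x(u)+\big(K\|x\|^2\psi(u)-\zeta(x)\big)e.$$
As in Step 4 of Lemma 3.1, $F$ is admissible for large $K$.

For large $K$, the proximal inequality also gives $\phi(F(x,\cdot))\ge\phi(y)$ on a fixed small ball. Outside that ball, $F(x,\cdot)\ge_Qy$ once $K$ is large enough. Thus zero minimizes $\phi(F(x,\cdot))$ and is weakly $\preceq$-efficient. Condition (11) now shows that $\zeta$ has the form (13).

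On affine maps, the form $a\mapsto\lambda^\top a(u)$ is represented by the rank-one matrix $\lambda(1,u^\top)$. Distinct elements of $\Lambda$ are linearly independent. Hence, for $\lambda,\lambda'\in\Lambda$,
$$\lambda\ne\lambda',\quad\operatorname{rank}\big[\lambda(1,u^\top)+\lambda'(1,u'^\top)\big]=1\quad\Longrightarrow\quad u=u'. \tag{14}$$

**Step 2: a fixed scenario.** Since $k\ge2$ and $Q$ is pointed, we can fix distinct $\lambda^1,\lambda^2\in\Lambda$. Let $y$ be regular. Regarding $M\in\mathbb R^{k\times p}$ as a linear map on $U$, put $h_j(M):=\phi_{\lambda^j}(y+M)$.

By Rademacher's theorem, (12) and Step 1, we have $\nabla h_j(M)=\lambda^ju_j(M)^\top$ for almost all $M$, with $u_j(M)\in U$. Apply Step 1 to $(\phi_{\lambda^1}+\phi_{\lambda^2})/2$. Then (14) gives $u_1(M)=u_2(M)$ almost everywhere.

The derivative of the Lipschitz function $h_j$ vanishes almost everywhere in each direction $M'$ with $M'^\top\lambda^j=0$. Therefore $h_j(M)=\eta_j(M^\top\lambda^j)$ for a Lipschitz function $\eta_j$, and $u_j(M)=\nabla\eta_j(M^\top\lambda^j)$.

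The linear map $M\mapsto(M^\top\lambda^1,M^\top\lambda^2)$ is onto $\mathbb R^p\times\mathbb R^p$. Thus $\nabla\eta_1(w)=\nabla\eta_2(w')$ for almost all pairs $(w,w')$. By Fubini's theorem, both gradients are almost everywhere equal to one constant $u(y)\in U$. Consequently,
$$\phi_{\lambda^j}(y+a)=\phi_{\lambda^j}(y)+(\lambda^j)^\top a(u(y))\quad\text{for all affine }a. \tag{15}$$
For regular $y$ and $y'$, the difference $\phi_{\lambda^1}(y+a)-\phi_{\lambda^1}(y'+a)$ is bounded by $\|y-y'\|$ in absolute value, uniformly in $a$. Hence $u(y)=u(y')=:u_0$.

**Step 3: all other scenarios are ignored.** Let $\phi$ be any scalarization, and let $y$ be regular. Consider the Lipschitz function $(t,a)\mapsto\phi(ty+a)$, where $t>0$ and $a$ is affine. By Step 1, at each point of differentiability its derivative is
$$(\dot t,\dot a)\mapsto\lambda^\top\big(\dot t\,y(u)+\dot a(u)\big)$$
for some $(\lambda,u)\in\Lambda\times U$.

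Choose $j$ with $\lambda^j\ne\lambda$. Apply Step 1 to $(\phi+\phi_{\lambda^j})/2$ at this point, in the affine directions only. By (15) and (14), we get $u=u_0$.

The derivative in the direction $(1,-y(u_0))$ therefore vanishes almost everywhere, so the function is constant along that direction. This gives
$$\phi(y)=\phi\big(ty+(1-t)y(u_0)\big)\quad\text{for all }t>0.$$
Letting $t\to0$, we obtain $\phi(y)=\phi(y(u_0))$. By density, this holds for all $y\in\mathcal K_Q$. Since the scalarizations determine the preorder, $y\preceq y(u_0)\preceq y$. Property (O3) completes the proof. □

**Remark 5.1** The hypotheses $k\ge2$ and (O3) cannot be omitted. Fix $\lambda\in\Lambda$, and compare outcomes by $\max_U\lambda^\top y$. This preorder satisfies (O1) and (O2), and it admits (11) by Theorem 5.1. It satisfies (O3) only when $k=1$.

## 6 Conclusions

Under concave, constraint-wise uncertainty, the piece number of a closed monotone robustness concept determines how many scenarios its Fritz John condition needs. Together with convexity of the concept, it also decides finite-scenario strong duality for convex problems with a Slater point.

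This answers both questions of [6] as far as single-scenario conditions are concerned. Such conditions extend to reliable robustness and to light robustness with a slack budget. They fail in general for $\epsilon$-constraint and deviation robustness. They extend to separately uncertain objectives exactly for the preorders in Theorem 5.1 with $r=1$. For two or more objectives with a common parameter, under (O1)–(O3), they hold only for nominal optimization.

We have not classified the common-parameter preorders that admit conditions with $r\ge2$ scenarios, nor the concepts whose acceptable outcomes depend on the problem.
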